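# Communication for Independence Testing without Codebooks or Hypercontractivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—One party sends a short message to another, who must decide whether their samples are correlated or independent. Sahasranand and Tyagi bounded the required message length in terms of the maximal correlation. They showed that the bound is tight for binary and Gaussian symmetric sources when one error probability is held fixed. We give elementary proofs of both statements. The upper bound follows from three probabilities computed on a single block of samples, with no shared randomness and a smaller remainder. Tightness follows from one change of measure, which replaces both hypercontractivity and reverse hypercontractivity. The same argument shows that the bound stays tight when the two error probabilities vanish together.**

## I. Introduction

Party $\mathcal P_1$ holds $X^n$ and party $\mathcal P_2$ holds $Y^n$, where the pairs $(X_i,Y_i)$ are drawn independently, all from $\mathrm P_{XY}$ or all from $\mathrm P_X\mathrm P_Y$. After one message from $\mathcal P_1$, party $\mathcal P_2$ must name the distribution. It may err with probability $\delta$ in the first case and $\varepsilon$ in the second. If samples are free, how many bits $C(\delta,\varepsilon)$ must the message contain?

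The main theorem of Sahasranand and Tyagi [7, Theorem 1] states that, for $\delta,\varepsilon\in(0,1/2)$ and a source with maximal correlation $\rho$,

$$C(\delta,\varepsilon)\le\frac1{\rho^2}\left(\sqrt{\log\frac1\varepsilon}+\sqrt{(1-\rho^2)\log\frac1\delta}\right)^2+O\left(\sqrt{\log\frac1{\varepsilon\delta}}\right).\tag{1}$$

For binary and Gaussian symmetric sources, they show that the leading term is correct when either $\delta$ or $\varepsilon$ is fixed [7, Corollary 6]. They leave the joint dependence open.

The proof of (1) is sketched in [7], and the scheme is analyzed in detail for Gaussian sources in [8, Theorem 8]. That analysis uses a shared random codebook, Berry–Esseen estimates conditional on the data, a union bound over codewords, and a min-max choice of thresholds. Our proof needs none of these. Party $\mathcal P_1$ points to the first block of samples whose sum is large, and $\mathcal P_2$ checks whether its own sum over that block is large. Since disjoint blocks are independent, only one block has to be analyzed.

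The encoder is not new. It is the threshold encoder that Hadar and Shayevitz [3] used to estimate correlations, and the passage to block sums appears in [3], [2] and [8]. Its variant that sends the index of the maximum was applied to testing by Kochman and Wang [5], who study the Stein exponent, and by Weiss and Lancho [9], who study a Gaussian model with an unknown delay. Our contribution on this side is the short derivation of (1) for every source and both errors.

The converse in [7] rests on the sharp hypercontractive and reverse hypercontractive inequalities, each followed by Hölder's inequality and an optimization over exponents. We give one self-contained argument instead. We deform the channel from $X$ to $Y$ until the test declares each hypothesis with probability exactly $1/2$, and compare the resulting law with both hypotheses. Only means and variances are needed, and the result is that (1) is tight in $\delta$ and $\varepsilon$ jointly.

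Converses through an auxiliary channel go back to Haroutunian [4], and conditioning on the message and past samples is standard from Ahlswede and Csiszár [1]. The closest construction we know is that of Wu and Watanabe [10], for the Stein exponent of testing against dependence. They choose a channel from the message and past samples so that its output is independent of the message. One endpoint of our deformation is a law of this kind. The conditional means that drive the deformation are a discrete version of the Föllmer drift (*cf.* [6]).

Section II states the results. Section III proves the upper bounds, Section IV proves the lower bound, and Section V comments on scope.

*Notation.* We write $\log$ for the binary logarithm and $\ln$ for the natural one. The standard normal density is $\phi$, and $Q(x)=\int_x^\infty\phi$. The source $\mathtt{BSS}(\rho)$ is a pair of uniform $\pm1$ variables with $\mathbb E[XY]=\rho$. The source $\mathtt{GSS}(\rho)$ is a pair of jointly Gaussian standard normal variables with $\mathbb E[XY]=\rho$. The source is fixed throughout, so implied constants may depend on $\rho$.

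## II. Minimum one-way communication

Under $\mathcal H_0$ the samples are i.i.d. with law $\mathrm P_{XY}$, and under $\mathcal H_1$ with law $\mathrm P_X\mathrm P_Y$. The parties share a random variable $U$ independent of the samples. In an *$(l,\delta,\varepsilon)$-test*, $\mathcal P_1$ sends $M=c(X^n,U)\in\{0,1\}^l$ and $\mathcal P_2$ declares the hypothesis $d(Y^n,M,U)$, with

$$\mathbb P_{\mathcal H_0}(\text{declare }\mathcal H_1)\le\delta,\qquad \mathbb P_{\mathcal H_1}(\text{declare }\mathcal H_0)\le\varepsilon.$$

**Definition 1.** $C(\delta,\varepsilon)$ is the smallest $l$ for which such a test exists with some $n$.

The maximal correlation $\rho_m(X,Y)$ is the supremum of $\mathbb E[f(X)g(Y)]$ over $f(X)$ and $g(Y)$ of mean zero and variance one. Given $\rho$, put

$$\sigma=\sqrt{1-\rho^2},\qquad \Gamma=\sqrt{\log\frac1\varepsilon}+\sigma\sqrt{\log\frac1\delta}.$$

### A. Upper bounds

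**Theorem 1** (Small $\varepsilon$ and $\delta$)**.** *If $\rho_m(X,Y)=\rho>0$ and $\delta,\varepsilon\in(0,1/2)$, then*

$$C(\delta,\varepsilon)\le\frac{\Gamma^2}{\rho^2}+\log\left(\Gamma\ln\frac2\delta\right)+5.$$

This is (1) with the remainder reduced to $O(\log\log\frac1{\varepsilon\delta})$, uniformly in $\rho$. The same test gives the companion bound [7, Theorem 2].

**Theorem 2** (Small $\varepsilon$, large $\delta$)**.** *If $\rho_m(X,Y)=\rho>0$, $\varepsilon\in(0,1/2)$ and $\delta\in(1/2,1)$, then*

$$C(\delta,\varepsilon)\le\frac1{\rho^2}\left(\sqrt{\log\frac1\varepsilon}-\sigma\sqrt{\log\frac1{1-\delta}}\right)^2+O\left(\sqrt{\log\frac1{\varepsilon(1-\delta)}}\right).$$

### B. Lower bound

**Theorem 3.** *Let $0<|\rho|\le1$ and $\delta,\varepsilon\in(0,1/2)$. Every $(l,\delta,\varepsilon)$-test for $\mathtt{BSS}(\rho)$ or $\mathtt{GSS}(\rho)$ satisfies*

$$|\rho|\sqrt l\ge\Gamma-6.$$

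### C. Tightness for binary and Gaussian symmetric sources

For these sources, the proof of Theorem 1 applies with $f(x)=x$ and $g(y)=\pm y$. Theorem 3 gives $\rho^2C(\delta,\varepsilon)\ge\Gamma^2-12\Gamma$, so the bounds meet.

**Corollary 4.** *For $\mathtt{BSS}(\rho)$ or $\mathtt{GSS}(\rho)$ with $\rho\ne0$, and all $\delta,\varepsilon\in(0,1/2)$,*

$$C(\delta,\varepsilon)=\frac{\Gamma^2}{\rho^2}+O\left(\sqrt{\log\frac1{\varepsilon\delta}}\right).$$

Fixing one error and expanding the square recovers both parts of [7, Corollary 6]:

$$C(\delta,\varepsilon)=\frac1{\rho^2}\log\frac1\varepsilon+O_\delta\left(\sqrt{\log\frac1\varepsilon}\right),\qquad C(\delta,\varepsilon)=\frac{1-\rho^2}{\rho^2}\log\frac1\delta+O_\varepsilon\left(\sqrt{\log\frac1\delta}\right).$$

In [7], the first formula also admits some $\varepsilon\in[1/2,1-\delta]$. There it follows at once from $0\le C(\delta,\varepsilon)\le C(\delta,1/4)$.

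## III. The scheme and the proof of the upper bounds

Choose $f,g$ of mean zero and variance one with $\mathbb E[f(X)g(Y)]=\rho$. Fix real numbers $t,b$ and set $r=(t+\sigma b)/\rho$. For a block of $m$ samples, define the events

$$A=\Big\{\frac1{\sqrt m}\sum_{i=1}^m f(X_i)>r\Big\},\qquad B=\Big\{\frac1{\sqrt m}\sum_{i=1}^m g(Y_i)>t\Big\}.$$

The test uses $2^l$ disjoint blocks.

1) $\mathcal P_1$ sends the index $J$ of the first block in which $A$ occurs, or $J=1$ if there is none.
2) $\mathcal P_2$ declares $\mathcal H_0$ if and only if $B$ occurs in block $J$.

Under $\mathcal H_1$, the index $J$ is independent of the samples of $\mathcal P_2$. Under $\mathcal H_0$, the first block in which $A$ occurs has the law of one block conditioned on $A$. Writing $\mathrm P$ for the law of one block under $\mathcal H_0$, we get

$$\mathbb P_{\mathcal H_1}(\text{declare }\mathcal H_0)=\mathrm P(B),\qquad \mathbb P_{\mathcal H_0}(\text{declare }\mathcal H_0)\ge\big(1-e^{-2^l\mathrm P(A)}\big)\,\mathrm P(B\mid A).$$

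Let $m\to\infty$. By the central limit theorem, the two normalized sums converge jointly in law to $(G,\rho G+\sigma Z)$, where $G,Z$ are independent standard normals. If $G>r$ and $Z\ge-b$, then $\rho G+\sigma Z>t$. So in the limit $\mathrm P(A)=Q(r)$, $\mathrm P(B)=Q(t)$ and $\mathrm P(B\mid A)\ge1-Q(b)$. Hence an $(l,\delta,\varepsilon)$-test exists whenever

$$Q(t)<\varepsilon\quad\text{and}\quad\big(1-e^{-2^lQ(r)}\big)\big(1-Q(b)\big)>1-\delta.\tag{2}$$

If the supremum defining $\rho_m$ is not attained, nearly optimal $f,g$ suffice. Indeed, the inequalities in (2) are strict, and the limiting probabilities are continuous in the correlation.

To choose the parameters we use the tail bounds

$$Q(x)<\tfrac12e^{-x^2/2}\quad(x>0),\qquad Q(x)\ge\frac{e^{-x^2/2}}{7(|x|+1)}\quad(x\in\mathbb R).\tag{3}$$

Both follow from $Q(x)=e^{-x^2/2}\int_0^\infty e^{-xy}\phi(y)\,dy$. For the second, the integrand is at least $1/(e\sqrt{2\pi})>1/7$ when $y\le1/(|x|+1)$.

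*Proof of Theorem 1.* Take

$$t=\sqrt{2\ln\frac1{2\varepsilon}},\qquad b=\sqrt{2\ln\frac1\delta},\qquad l=\left\lceil\log\frac{\ln(2/\delta)}{Q(r)}\right\rceil.$$

Then $Q(t)<\varepsilon$ and each factor in (2) is at least $1-\delta/2$, so (2) holds. Also $r^2/(2\ln2)\le(\Gamma^2-1)/\rho^2$, and $r+1\le2.2\,\Gamma/\rho$ because $\Gamma>1$. By (3) and $1/\rho\le2^{1/\rho^2}$,

$$2^l\le14(r+1)\,e^{r^2/2}\ln\frac2\delta\le32\,\Gamma\,2^{\Gamma^2/\rho^2}\ln\frac2\delta.\qquad\blacksquare$$

*Proof of Theorem 2.* Let $\beta=\sqrt{2\ln\frac1{1-\delta}}>1$. Take $t=\sqrt{2\ln\frac1\varepsilon}$, $b=2-\beta$ and $l=\lceil\log(3/Q(r))\rceil$. Then

$$1-Q(b)=e^{-\beta^2/2}\int_{-2}^\infty e^{-\beta y}\phi(y)\,dy\ge(1-\delta)\int_{-2}^0e^{-y}\phi(y)\,dy=(1-\delta)\sqrt e\int_{-1}^1\phi>1.1\,(1-\delta).$$

Since $1.1(1-e^{-3})>1$, condition (2) holds. By (3), $l\le r^2/(2\ln2)+O(|r|+1)$. Substituting $r=(t-\sigma\beta)/\rho+O(1)$ gives the claim. $\blacksquare$

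## IV. Proof of the lower bound

Replacing $Y$ by $-Y$ if necessary, assume $\rho>0$. We first treat $\mathtt{BSS}(\rho)$ with $\rho<1$, whose channel is $W(y|x)=(1+\rho xy)/2$. An input of mean $u$ produces an output of mean $\rho u$. The following lemma bounds the cost of changing this to $\theta u$.

**Lemma 5.** *Let $X\in\{-1,1\}$ have mean $u$, let $\theta\in[0,\rho]$, and put $s=\rho-\theta$. There is a channel $V=V_{u,\theta}$, continuous in $(u,\theta)$, whose output $Y\in\{-1,1\}$ satisfies*

$$\mathbb E[Y]=\theta u,\qquad \mathbb E\left[\ln\frac{V(Y|X)}{W(Y|X)}\right]\le\frac{s^2u^2}{2\sigma^2},\qquad\left|\ln\frac VW\right|\le\frac{2s|u|}{\sigma^2}.$$

*Proof.* Let $W_\lambda(y|x)=W(y|x)e^{-\lambda y}/z_\lambda(x)$, where $z_\lambda(x)$ normalizes, and let $v(\lambda)$ be the output mean. Then

$$-v'(\lambda)=\mathbb E[\operatorname{Var}(Y|X)]=\mathbb E\big[4W_\lambda(1|X)W_\lambda(-1|X)\big]=\sigma^2\,\mathbb E\big[z_\lambda(X)^{-2}\big].$$

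Thus $v$ decreases strictly from $1$ to $-1$, and $v(\lambda^*)=\theta u$ has a unique solution, continuous in $(u,\theta)$. Take $V=W_{\lambda^*}$.

By symmetry assume $u\ge0$. Since $v(0)=\rho u$, we have $\lambda^*\ge0$ and $v\ge0$ on $[0,\lambda^*]$. Now $1/z_\lambda(X)=\mathbb E[e^{\lambda Y}|X]$, so on this interval Jensen's inequality gives $-v'\ge\sigma^2e^{2\lambda v}\ge\sigma^2$. Consequently,

$$\lambda\le\frac{v(0)-v(\lambda)}{\sigma^2},\qquad0\le\lambda\le\lambda^*.$$

The third claim follows because $|\ln(W_\lambda/W)|\le2\lambda$. For the second, $\mathbb E[\ln(W_\lambda/W)]=-\lambda v-\mathbb E[\ln z_\lambda(X)]$ vanishes at $0$ and has derivative $-\lambda v'$. Its value at $\lambda^*$ is therefore at most

$$\frac1{\sigma^2}\int_0^{\lambda^*}\big(v(0)-v\big)(-v')\,d\lambda=\frac{s^2u^2}{2\sigma^2}.\qquad\blacksquare$$

*Proof of Theorem 3.*

**Step 1: A path between the hypotheses.** Fix an $(l,\delta,\varepsilon)$-test and let $\mu_i=\mathbb E[X_i\mid U,M,X^{i-1}]$. For $\theta\in[0,\rho]$, define a law $R_\theta$ as follows. Draw $(U,X^n,M)$ as in the test. Given these, draw the $Y_i$ independently from $V_{\mu_i,\theta}(\cdot|X_i)$.

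From now on, $\mathbb E$ refers to $R_\theta$. Given the *past* $(U,M,X^{i-1},Y^{i-1})$, the bit $X_i$ has mean $\mu_i$ and the bit $Y_i$ has mean $\theta\mu_i$. Put

$$K=\sum_{i=1}^n\ln(1+\mu_iX_i),\qquad L_1=\sum_{i=1}^n\ln(1+\theta\mu_iY_i),\qquad L_0=\sum_{i=1}^n\ln\frac{V_{\mu_i,\theta}(Y_i|X_i)}{W(Y_i|X_i)}.$$

The chain rule and Bayes' rule give $e^K=2^n\,\mathrm P(X^n|U,M)=1/\mathrm P(M|U)$. Hence

$$\mathbb E[e^K]\le2^l.\tag{4}$$

Reweighting $R_\theta$ by $e^{-L_0}$ restores the channel $W$ and yields $\mathbb P_{\mathcal H_0}$. In $e^{-L_1}$, the $i$th factor has mean one given the past, and reweighting by it makes $Y_i$ uniform given the past. So reweighting by $e^{-L_1}$ preserves the law of $(U,M)$ and makes $Y^n$ uniform and independent of $(U,M)$, as under $\mathcal H_1$.

Let $\mathcal E_j$ be the event that the test rejects $\mathcal H_j$. It depends only on $(U,M,Y^n)$, so

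$$\mathbb P_{\mathcal H_j}(\mathcal E_j)=\mathbb E\big[\mathbf 1_{\mathcal E_j}e^{-L_j}\big],\qquad j=0,1.\tag{5}$$

At $\theta=0$ we have $L_1=0$, and thus $R_0(\mathcal E_1)\le\varepsilon<1/2$. At $\theta=\rho$ we have $L_0=0$, and thus $R_\rho(\mathcal E_0)\le\delta<1/2$. The two events are complementary, so by continuity we can fix $\theta$ with

$$R_\theta(\mathcal E_0)=R_\theta(\mathcal E_1)=\tfrac12.$$

Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal E_j]$, $s=\rho-\theta$ and $k=(l+1)\ln2$. Jensen's inequality turns (4) and (5) into

$$\mathbb E_j[K]\le k,\qquad\ln\frac1\varepsilon\le\mathbb E_1[L_1]+\ln2,\qquad\ln\frac1\delta\le\mathbb E_0[L_0]+\ln2.\tag{6}$$

**Step 2: Comparing the three sums.** If a sign $X$ has mean $u$, then $\ln(1+uX)$ has mean

$$\psi(u)=\sum_{p\ge1}\frac{u^{2p}}{2p(2p-1)},\qquad\text{so that}\quad\psi(u)\ge\frac{u^2}2\quad\text{and}\quad\psi(\theta u)\le\theta^2\psi(u).$$

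Its variance is zero if $|u|=1$, and otherwise equals $(1-u^2)\operatorname{artanh}^2u$. This is at most $u^2$, as one sees by putting $u=\tanh x$ and using $|x|\le|\sinh x|$. Together with Lemma 5, these facts give the following for the $i$th term of each sum, conditionally on the past.

| Sum | Mean of the term | Standard deviation of the term |
|---|---|---|
| $K$ | $=\psi(\mu_i)$ | $\le\lvert\mu_i\rvert$ |
| $L_1$ | $\le\theta^2\psi(\mu_i)$ | $\le\theta\lvert\mu_i\rvert$ |
| $\sigma^2L_0$ | $\le s^2\psi(\mu_i)$ | $\le2s\lvert\mu_i\rvert$ |

Let $\Psi=\sum_i\psi(\mu_i)$. By the first row and (6), $\mathbb E\sum_i\mu_i^2\le2\,\mathbb E[\Psi]=2\,\mathbb E[K]\le2k$.

Take any of the three sums, subtract from each term its conditional mean, and call the result $N$. The terms of $N$ are centered and orthogonal. Therefore $\mathbb E[N]=0$ and $\mathbb E[N^2]\le2k\kappa^2$, where $\kappa=1$, $\theta$ or $2s$, respectively. Because $\mathcal E_j$ has probability $1/2$,

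$$\big|\mathbb E_j[N]\big|=\big|\mathbb E[N(2\cdot\mathbf 1_{\mathcal E_j}-1)]\big|\le\kappa\sqrt{2k}.$$

Applied to the first row, this and (6) give $\mathbb E_j[\Psi]\le k+\sqrt{2k}\le w^2$, where $w=\sqrt k+1$. Applied to the other two rows, they give

$$\ln\frac1\varepsilon\le\theta^2w^2+\theta\sqrt{2k}+\ln2\le(\theta w+1)^2,$$

$$\sigma^2\ln\frac1\delta\le s^2w^2+2s\sqrt{2k}+\ln2\le(sw+\sqrt2)^2.$$

Take square roots and add. Since $\theta+s=\rho$, we obtain $\Gamma\sqrt{\ln2}\le\rho w+1+\sqrt2$. Hence

$$\Gamma\le\rho\sqrt{l+1}+\frac{2+\sqrt2}{\sqrt{\ln2}}\le\rho\sqrt l+6.$$

This proves the theorem for $\mathtt{BSS}(\rho)$ with $\rho<1$. The error probabilities of a fixed test are continuous in $\rho$, so the case $\rho=1$ follows by taking a limit.

**Step 3: The Gaussian source.** As in [2, Lemma 4], we simulate Gaussian samples with bits. Fix an $(l,\delta,\varepsilon)$-test for $\mathtt{GSS}(\rho)$ and a small $\eta>0$.

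Every measurable subset of $\mathbb R^n\times\mathcal U$ can be approximated in measure by a finite union of products of a box with a measurable subset of $\mathcal U$. We may therefore alter $c$ and the $2^l$ maps $d(\cdot,a,\cdot)$, $a\in\{0,1\}^l$, on sets of total probability below $\eta$, so that for each value of $U$ they are constant on the cells of one finite grid. This costs at most $\eta$ under either hypothesis, because the laws of $(X^n,U)$ and $(Y^n,U)$ do not depend on the hypothesis.

Run the altered test on $n$ normalized block sums of $\mathtt{BSS}(\rho)$ samples. By the central limit theorem, under each hypothesis the probability of every pair of cells tends to its Gaussian value. Long blocks thus give an $(l,\delta+2\eta,\varepsilon+2\eta)$-test for $\mathtt{BSS}(\rho)$. Apply the binary bound and let $\eta\to0$. $\blacksquare$

## V. Concluding remarks

The only limit theorem used above is the central limit theorem, with no rate of convergence. Accordingly, we give no bound on the block length $m$, which plays no part in the definition of $C(\delta,\varepsilon)$.

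Section IV bypasses, and does not reprove, the bounds for general sources in terms of hypercontractivity ribbons [7, Theorems 3 and 4]. It also needs both errors to be below $1/2$, since that is what places a balanced law on the path between the hypotheses. For $\delta>1/2$ we have reproved the upper bound, while the matching converse in [7, Corollary 7] still rests on hypercontractivity.
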